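# The Exact Price of White-Noise Exploration in a Scalar, Static, Non-linear Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Pasquini, Colin and Hjalmarsson showed that a Fisher-information approximation of the regret in static non-linear optimization is minimized by exploring only at the first instant, or not at all. We determine the best *actual* expected regret in a family containing their example. The cost is quadratic, the output is $\theta_0u^q$ plus standard Gaussian noise for an integer $q\ge2$, and the optimal input $\mu\neq0$ is fixed. The controller is least-squares certainty equivalence, started from one measurement, plus white noise whose variances are chosen in advance. For every distribution of this noise, the minimal regret over horizon $T$ is $(\mu^{-2q}+\gamma|\mu|^{-2/q}+o(1))\log T$, with an explicit constant $\gamma$. It is attained by widely spaced pulses. For Gaussian exploration $\gamma>0$, and the best use of a fixed number $k$ of pulses gives regret $\Theta(T^{2/(k+2)})$. For binary exploration $\gamma=0$, whereas immediate exploration loses an extra $(2+o(1))\log T$. In both cases the minimizer of the approximate regret has linear actual regret.

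## I. Introduction

A controller that learns while it acts must pay for its data, and regret measures this payment. Lai and Wei [1] obtained asymptotically efficient self-tuning regulators through occasional probing. For the linear quadratic regulator with unknown matrices, the optimal regret is of order $\sqrt T$ up to logarithms, and white noise of decaying variance attains it [2].

For a known horizon, Colin, Hjalmarsson and Bombois [3] modelled the estimation error by the inverse Fisher information. The optimal exploration in their model is *lazy* (none) or *immediate* (at the first instant only). Wang, Pasquini, Colin and Hjalmarsson [4] extended this to static non-linear problems with a convex information function. Their simulations left two observations unexplained: a binary pulse did clearly better than a Gaussian pulse, and decaying Gaussian exploration usually beat immediate Gaussian exploration. They left the choice of distribution and the asymptotic behaviour for future work.

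A separate line of research shows that certainty equivalence without exploration can converge to a wrong, uninformative input [5], [6]. This *incomplete learning* is the mechanism behind our lower bounds, and we do not claim the phenomenon itself as new. Our question is how much exploration is needed to suppress it.

The closest recent work is by Gradina [7], who studies a model in which only the injected probe carries information, in proportion to its energy. There, one probe of fixed magnitude attains the sharp local minimax constant at rate $\sqrt T$. One Gaussian probe gives $\Theta(T^{2/3})$, while three or more lose only a constant factor [7, Prop. 6]. The exponent $2/3$ for one Gaussian pulse thus already appears in that model. In the example of [4], however, the exploitation input is itself informative, so the estimate feeds back on its own accuracy. The regret can then be logarithmic, and the conclusions change.

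In this paper we solve the design problem of [4], to leading order, for its example with a nonzero optimal input and the least-squares estimator. We use the actual regret, allow every exploration distribution, and optimize over all variance sequences. The main tool is a lower bound on the probability of incomplete learning under an arbitrary exploration sequence. A sparse train of pulses matches its exponent. It follows that Gaussian exploration needs order $\log T$ pulses to achieve logarithmic regret, and that immediate exploration is suboptimal for binary signals too.

## II. Problem statement

Fix an integer $q\ge2$ and consider
$$\Phi(u,\theta_0)=u^2+2(\theta_0+1)u,\qquad y_t=\theta_0u_t^q+e_t,$$
where the $e_t$ are independent standard Gaussian variables. The case $q=2$ is Example 1 of [4]. The optimal input is $\mu=-(\theta_0+1)$, and the input $u$ has excess cost $(u-\mu)^2$. **Throughout, $\mu\ne0$ is fixed.**

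As in [4], one initial measurement is taken at $u_0=1$. We estimate $\theta_0$ by least squares, which here is maximum likelihood. Put
$$g_t=u_t^q,\qquad z_t=-y_t-g_t=\mu g_t-e_t,$$
$$S_t=\sum_{s=0}^tg_sz_s,\qquad I_t=\sum_{s=0}^tg_s^2\ge1,\qquad m_t=\frac{S_t}{I_t}.$$
Then $m_t$ is the certainty-equivalent input computed from the data up to time $t$. The applied input is
$$u_t=m_{t-1}+\alpha_t,\qquad \alpha_t=\sqrt{x_t}\,\xi_t,\qquad t=1,\dots,T.$$
The $\xi_t$ are independent copies of a variable $\xi$ with mean zero and variance one, and are independent of the measurement noise.

The *schedule* $x\in[0,\infty)^T$ is deterministic. As in [4], it may depend on $T$ and $\theta_0$. Its *energy* is $X=\sum_tx_t$, and a *pulse* is an index with $x_t>0$. The expected regret, averaged also over the initial measurement, is
$$\bar R_T(x)=\sum_{t=1}^T\mathbb E(u_t-\mu)^2=X+\sum_{t=0}^{T-1}\mathbb E(m_t-\mu)^2.$$
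Under the idealization of an unbiased and efficient estimator, [4] replaces $\bar R_T$ by
$$R_{ub}(x)=X+\sum_{t=0}^{T-1}\frac1{1+\sum_{s=1}^ti(x_s)},\qquad i(w)=\mathbb E(\mu+\sqrt w\,\xi)^{2q}.$$

**Definition 1.** A schedule is *lazy* if $x=0$, and *immediate* if its only pulse is at $t=1$. With $p=2q+3$, it is a *pulse train* of length $n\ge1$ and variance $w$ if $x_t=w$ for $t\in\{1^p,\dots,n^p\}$ and $x_t=0$ otherwise, where $n^p\le T$.

We take $T\ge2$ and write $N$ for a standard Gaussian variable. The positive constants $c,C$ may change from line to line. They may depend on $q$, $\mu$, the law of $\xi$ and fixed auxiliary parameters, but not on $T$.

## III. Regret decomposition & incomplete learning

### A. Regret decomposition

We may realize the closed loop as $S_t=\mu I_t+W(I_t)$, where $W$ is a Brownian motion independent of $(\xi_t)$. Indeed, once the $\xi_t$ are included in the initial $\sigma$-field, $g_t$ is known at the stopping time $I_{t-1}$. The strong Markov property then gives the increments of $S_t$ the correct law.

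Let $M(r)=\sup_{s\ge r}|W(s)|/s$. By time inversion and scaling, $\sqrt r\,M(r)$ has the law of $\max_{[0,1]}|W|$. Hence
$$|m_t-\mu|\le M(r)\ \text{ if } I_t\ge r,\qquad \mathbb P(M(r)>v)\le2e^{-rv^2/2},\qquad \mathbb EM(r)^2\le\frac4r.\tag{1}$$
In particular $\mathbb E(m_t-\mu)^2\le4$ and $\bar R_T\le X+4T$. Since $M(1)$ has all moments, Hölder's inequality gives, for any event $B$ and $\varepsilon\in(0,1)$,
$$\mathbb E[(m_t-\mu)^2;B]\le C_\varepsilon\,\mathbb P(B)^{1-\varepsilon}.\tag{2}$$

For $\kappa\in(0,\mu^{2q})$, write
$$\bar R_T=X+R_T^+(\kappa)+R_T^-(\kappa),\tag{3}$$
where $R_T^+(\kappa)=\sum_{t<T}\mathbb E[(m_t-\mu)^2;I_t\ge\kappa t]$, and $R_T^-(\kappa)$ is the same sum over the events $\{I_t<\kappa t\}$. The term $R_T^+$ behaves as the Fisher information predicts.

**Lemma 1.** *For every schedule, $R_T^+(\kappa)\le C\log T$. Along any sequence of schedules with $\bar R_T=O(\log T)$,*
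$$R_T^+(\kappa)=(\mu^{-2q}+o(1))\log T.$$

*Proof.* See Appendix A.

### B. Incomplete learning

The remaining term accounts for runs in which the estimate stays near the uninformative input $0$. Define
$$\psi(s)=\mathbb P(|N|>s),\qquad \Lambda(w)=-\log\mathbb E\,\psi\big(|\sqrt w\,\xi|^q\big),$$
$$\gamma=\inf_{w>0}\frac{w}{\Lambda(w)},\qquad \Gamma=\gamma|\mu|^{-2/q}.\tag{4}$$
The function $\Lambda$ is finite, continuous, non-decreasing, and positive for $w>0$. Thus $0\le\gamma<\infty$. From $1-\psi(|y|^q)\le\min(1,|y|^q)\le y^2$ we get
$$\Lambda(w)\le2w\qquad(0\le w\le1/2).\tag{5}$$
We also use, for $s\ge0$,
$$\psi(s)=e^{-s^2/2}\,\mathbb Ee^{-s|N|}\le e^{-s^2/2}.\tag{6}$$

**Lemma 2.** *Let $\mathcal E=\{|m_t|\le|\mu|/2\text{ for }1\le t\le T\}$.*

*(a) For every $\lambda>|\mu|$ there is $c>0$ such that, for all $T$ and all realizations $\alpha$ of the exploration,*
$$\mathbb P(\mathcal E\mid\alpha)\ge c\prod_{t=1}^T\psi(\lambda|\alpha_t|^q).$$

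*(b) For every $\varepsilon>0$ there is $c>0$ such that $\mathbb P(\mathcal E\mid\alpha)\ge c\,e^{-(1+\varepsilon)\alpha_1^2/2}$ whenever $\alpha_2=\dots=\alpha_T=0$.*

*Proof.* See Appendix B.

On $\mathcal E$ we have $(m_t-\mu)^2\ge\mu^2/4$ for $1\le t<T$. Averaging (a) over the independent $\alpha_t$ therefore gives, for every schedule and every $\lambda>|\mu|$,
$$\bar R_T(x)\ge X+cT\exp\Big(-\sum_{t=1}^T\Lambda(\lambda^{2/q}x_t)\Big).\tag{7}$$
Pulse trains match the best exponent per unit of energy that (7) allows.

**Lemma 3.** *For every $\Gamma'>\Gamma$ there are $w>0$, $\kappa\in(0,\mu^{2q})$ and $C$ such that every pulse train of variance $w$, whatever its length, satisfies*
$$R_T^-(\kappa)\le C+CTe^{-X/\Gamma'}.$$

*Proof.* See Appendix C.

## IV. Theoretical results

All statements concern the setting of Section II, with $T\to\infty$.

**Theorem 1.** *For every law of $\xi$,*
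$$\inf_x\bar R_T(x)=\big(\mu^{-2q}+\Gamma+o(1)\big)\log T,$$
*and the same holds with the infimum restricted to pulse trains. Moreover, if $0<b<\Gamma$, then*
$$\inf_{x:\ X\le b\log T}\bar R_T(x)=T^{\,1-b/\Gamma+o(1)}.$$

**Theorem 2.** *Suppose that $\xi$ has a bounded density which is bounded away from zero near the origin, as in the Gaussian and uniform cases. Then $\gamma>0$, and:*

*(a) For fixed $k\ge0$, the infimum of $\bar R_T$ over schedules with at most $k$ pulses, at any times and with any variances, is $\Theta(T^{2/(k+2)})$.*

*(b) Any sequence of schedules with $\bar R_T=O(\log T)$ has $\Omega(\log T)$ pulses.*

*(c) Some decaying schedule $x_t=c_Tt^{-\beta_T}$ has regret $O(\log T\log\log T)$.*

**Theorem 3.** *Suppose that $\xi=\pm1$ with equal probabilities. Then $\gamma=0$, whereas*
$$\inf_{x\text{ immediate}}\bar R_T(x)=\big(\mu^{-2q}+2+o(1)\big)\log T.$$

**Corollary 1.** *If $\mathbb E\xi^{2q}<\infty$, then $\min_xR_{ub}=\mu^{-2q}\log T+O(1)$, but every sequence of minimizers of $R_{ub}$ has $\bar R_T=\Theta(T)$.*

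*Proofs.* See Appendices D–G.

**Remark 1.** The constant (4) has the following informal meaning. Near $m_t=0$ the steps of $S_t$ become so small that it almost never changes sign unaided. A pulse with regressor $g$ moves it to about $S=\mu g^2+gN$. From the wrong side of zero it drifts back. From the right side it returns with probability $e^{-2|\mu S|}$. The total probability of return is $\psi(|\mu g|)$. Thus $\Gamma$ is the least energy that divides the failure probability by $e$, and this probability must be brought down to about $1/T$. Spacing the pulses lets each one run its course before the next arrives.

**Remark 2.** The two immediate strategies lose for different reasons. A Gaussian pulse is of order one with probability of order $x_1^{-1/2}$. A binary pulse is never small, but the initial estimation error cancels it with probability about $e^{-x_1/2}$. The constant $2$ in Theorem 3 therefore reflects the unit variance of the initial estimate.

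## V. The quadratic example

For $q=2$, the information function is $3w^2+6\mu^2w+\mu^4$ for Gaussian exploration and $w^2+6\mu^2w+\mu^4$ for binary exploration [4]. Hence $R_{ub}$ never ranks a binary signal ahead of a Gaussian signal with the same schedule. The actual regrets are as follows.

| Exploration | Tuned on | Actual regret |
|---|---|---|
| Lazy | – | $\Theta(T)$ |
| Gaussian or binary | $R_{ub}$ | $\Theta(T)$ |
| Immediate Gaussian | $\bar R_T$ | $\Theta(T^{2/3})$ |
| Decaying Gaussian | $\bar R_T$ | $O(\log T\log\log T)$ |
| Best Gaussian schedule | $\bar R_T$ | $\sim(\mu^{-4}+\gamma/\lvert\mu\rvert)\log T$ |
| Immediate binary | $\bar R_T$ | $\sim(\mu^{-4}+2)\log T$ |
| Best binary schedule | $\bar R_T$ | $\sim\mu^{-4}\log T$ |

Here $\gamma$ is the Gaussian constant. A rough numerical evaluation of (4), not used in any proof, gives $\gamma\approx1.23$.

Both unexplained observations of [4] thus hold for large $T$, by polynomial margins. In addition, no Gaussian schedule matches the leading constant of the best binary one. When $|\mu|>\gamma/2$, however, a Gaussian pulse train eventually beats every immediate binary pulse.

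These results do not contradict Theorem 1 of [4], which concerns $R_{ub}$, or its simulations at $T=50$. They show that the idealization of an efficient estimator can fail badly at long horizons, because the expected information barely registers rare runs that stop learning.

## VI. Conclusion

For the example of [4] and its higher-degree versions, with $\mu\ne0$, we found the exact leading term of the best regret of least-squares certainty equivalence with scheduled white noise. It consists of the Cramér–Rao term and the energy needed to prevent incomplete learning. The second term depends on the exploration distribution through (4).

The results are asymptotic at a fixed parameter, and the schedules are tuned to that parameter. They do not cover exploration chosen from the data, or estimators modified to avoid the uninformative input. Extending (4) to vector parameters remains open.

## Appendix

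Let $\mathcal F_t=\sigma(z_0,\xi_1,z_1,\dots,\xi_t,z_t)$. Let $\mathbb P_v$ be the law of the closed loop, with the same controller and schedule, when $z_t=vg_t-e_t$. Thus $\mathbb P=\mathbb P_\mu$. On $\mathcal F_t$, and likewise at bounded stopping times,
$$\frac{d\mathbb P_v}{d\mathbb P_0}=L_t^v:=\exp\big(vS_t-v^2I_t/2\big).\tag{8}$$

### A. Proof of Lemma 1

By (1), the term of $R_T^+$ with index $t\ge1$ is at most $4/(\kappa t)$. This proves the first claim. It also shows that the indices $t<(\log T)^{q+1}$ contribute $O(\log\log T)$.

Now suppose that $\bar R_T=O(\log T)$. Put $a=\mu^{2q}$ and take any sequence $t=t(T)$ in $[(\log T)^{q+1},T)$. By Minkowski's inequality and $\|\cdot\|_{2q}\le\|\cdot\|_2$,
$$\big|(I_t-1)^{1/(2q)}-(at)^{1/(2q)}\big|\le\Big(\sum_{s=1}^T(u_s-\mu)^2\Big)^{1/2}.$$
The right side is $O(\sqrt{\log T})$ in probability, so $I_t/(at)\to1$ in probability. By Brownian scaling and continuity, $\sqrt{at}\,(m_t-\mu)=\sqrt{at}\,W(I_t)/I_t$ converges in law to $N$.

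The variables $at(m_t-\mu)^2\mathbf 1\{I_t\ge\kappa t\}$ are bounded by $atM(\kappa t)^2$, which is integrable and whose law does not depend on $t$. They are therefore uniformly integrable. Since $\kappa<a$, their means tend to $1$. The sequence $t(T)$ was arbitrary, so this convergence is uniform over the range. Summing $(1+o(1))/(at)$ completes the proof. ∎

### B. Proof of Lemma 2

Condition on $\alpha$ throughout. Choose $\ell\in(|\mu|,\lambda)$ and $K>0$ with $\ell(1+1/K)^q\le\lambda$. For $t\ge2$, set
$$Z_t=\mathbb E_0\big[e^{-\ell|S_t|+\ell|S_{t-1}|}\mid\mathcal F_{t-1}\big].$$

*Step 1: a one-step inequality.* We claim that there is $\delta\in(0,|\mu|/2]$, independent of $\alpha$ and $t$, such that
$$|m_{t-1}|\le\delta\quad\Longrightarrow\quad Z_t\,e^{-\mu^2g_t^2/2}\ge\psi(\lambda|\alpha_t|^q).\tag{9}$$
Write $g=|g_t|$ and $s=|S_{t-1}|$, so that $Z_t=\mathbb Ee^{-\ell|s+gN|+\ell s}$. The case $g=0$ is trivial.

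If $|\alpha_t|\ge K|m_{t-1}|$, then $\ell g\le\lambda|\alpha_t|^q$. The triangle inequality and (6) give $Z_t\ge e^{\ell^2g^2/2}\psi(\ell g)$, and (9) follows.

Otherwise $g^{1/q}\le(1+K)|m_{t-1}|\le(1+K)\min(\delta,s)$, since $I_{t-1}\ge1$. Then
$$Z_t\ge\mathbb E\big[e^{-\ell gN};N\ge-s/g\big]\ge e^{\ell^2g^2/2}\,\mathbb P\Big(N\le\frac{g^{1/q-1}}{1+K}-\ell g\Big).$$
Because $q>1$, the last probability is $1-o(g^2)$ as $g\to0$. Because $\ell>|\mu|$, it follows that $Z_te^{-\mu^2g^2/2}\ge1$ if $\delta$ is small enough. This proves (9).

*Step 2: a change of measure.* Let $A\ge1$ be any number with $\cosh(\delta)e^{-\delta^2A^{2q}/2}\le1/4$, and put
$$G=\{|u_1|\ge A,\ |S_1|\le1\}.$$
Condition on $\mathcal F_1$ and suppose that $G$ holds. Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P_0(\cdot\mid\mathcal F_1)}=\prod_{t=2}^T\frac{e^{-\ell|S_t|+\ell|S_{t-1}|}}{Z_t}.$$
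The variable $\cosh(\delta S_t)$ increases with $|S_t|$, while $e^{-\ell|S_t|}$ decreases. Chebyshev's association inequality therefore gives
$$\mathbb E_{\mathbb Q}[\cosh(\delta S_t)\mid\mathcal F_{t-1}]\le\mathbb E_0[\cosh(\delta S_t)\mid\mathcal F_{t-1}]=\cosh(\delta S_{t-1})\,e^{\delta^2g_t^2/2}.$$
So $H_t=\cosh(\delta S_t)e^{-\delta^2I_t/2}$ is a positive $\mathbb Q$-supermartingale, with $H_1\le1/4$. If $|m_t|>\delta$, then $H_t\ge1/2$. By the maximal inequality, the event $\mathcal E'=\{|m_t|\le\delta\text{ for }1\le t\le T\}\subset\mathcal E$ has $\mathbb Q(\mathcal E')\ge1/2$.

By (8),
$$\frac{d\mathbb P_\mu(\cdot\mid\mathcal F_1)}{d\mathbb Q}=e^{\mu S_T+\ell|S_T|}\,e^{-\mu S_1-\ell|S_1|}\prod_{t=2}^TZ_te^{-\mu^2g_t^2/2}.$$
The first factor is at least $1$, and the second is at least $e^{-2\ell}$. Integrating over $\mathcal E'$ and using (9), we obtain
$$\mathbb P(\mathcal E\mid\alpha)\ge\tfrac12e^{-2\ell}\,\mathbb P(G\mid\alpha_1)\prod_{t=2}^T\psi(\lambda|\alpha_t|^q).\tag{10}$$

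*Step 3: the probability of $G$.* The variable $m_0=S_0$ is Gaussian with mean $\mu$ and variance $1$. Given $m_0$, the variable $S_1$ is Gaussian with mean $m_0+\mu g_1^2$ and variance $g_1^2$.

For (a), require that $|m_0|\in[A,A+1]$ and $m_0\alpha_1\ge0$. This has probability at least $c$ and gives $A\le|u_1|\le|\alpha_1|+A+1$. With $\bar g=(|\alpha_1|+A+1)^q$, the conditional density of $S_1$ on $[-1,1]$ is at least
$$\frac1{\sqrt{2\pi}\,\bar g}\exp\Big(-\frac{(|\mu|\bar g+A+2)^2}2\Big).$$
This expression is positive and continuous in $\alpha_1$. As $|\alpha_1|\to\infty$, it equals $\exp(-(\mu^2/2+o(1))|\alpha_1|^{2q})$. By (6) and $\lambda>|\mu|$, it is at least $c\,\psi(\lambda|\alpha_1|^q)$ for all $\alpha_1$. With (10), this proves (a).

For (b), take $\lambda=2|\mu|$ and enlarge $A$ so that $A^{-2q}<\varepsilon$. Require instead that $u_1=m_0+\alpha_1\in[A,A+1]$. This has probability at least $c\,e^{-(|\alpha_1|+C)^2/2}$. Given such an $m_0$, the event $|S_1|\le1$ has probability at least $c\,e^{-(|\alpha_1|+C)^2/(2A^{2q})}$. The product is at least $c\,e^{-(1+\varepsilon)\alpha_1^2/2}$, and (10) proves (b). ∎

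### C. Proof of Lemma 3

By (4), there is $w>0$ with $\Lambda(|\mu|^{2/q}w)>w/\Gamma'$. By continuity, we can choose $\lambda\in(0,|\mu|)$ and $\rho$ such that
$$\mathbb E\,\psi\big(\lambda|\sqrt w\,\xi|^q\big)<\rho<e^{-w/\Gamma'}.$$
Consider a pulse train of length $n$ and variance $w$. No constant below depends on $n$. Put $t_j=j^p$, $\eta=(|\mu|-\lambda)/2$, and
$$V_t=\min(L_t^\lambda,L_t^{-\lambda})=e^{-\lambda|S_t|-\lambda^2I_t/2},\qquad v_j=\mathbb E_0V_{t_j}.$$
As the minimum of two martingales, $V_t\le1$ is a $\mathbb P_0$-supermartingale.

*Step 1: reduction to $v_j$.* If $|m_t|\le\eta$, then $(|\mu|+\lambda)|S_t|\le(\mu^2-\lambda^2)I_t/2$, and hence $L_t^\mu\le V_t$. Let $B_j$ be the event that $|m_t|\le\eta$ for some $t\in[t_j,T]$. Applying (8) and optional stopping at the first such time gives
$$\mathbb P(B_j)\le v_j.\tag{11}$$

*Step 2: contraction between pulses.* We work under $\mathbb P_0$ and show that $v_j\le Cj\rho^j$ for $j\le n$. Choose $K$ with $e^{-\lambda^2K/2}\le\rho$. By dominated convergence, for all small $\delta\in(0,1)$,
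$$e^{\lambda\delta}\Big(\delta+e^{\lambda\delta}\sup_{|m|\le\delta}\mathbb E\,\psi\big(\lambda|m+\sqrt w\,\xi|^q\big)\Big)\le\rho.\tag{12}$$
Also, $|1+y|^{1/2}=1+y/2-y^2/8+O(|y|^3)$ uniformly on $\mathbb R$. We can therefore fix $\delta$ so that, in addition,
$$\mathbb E|1+hN|^{1/2}\le1\qquad\text{for }|h|\le\delta.\tag{13}$$

Let $j<n$ and $s=t_{j+1}-1$. There is no pulse at the times $t_j+1,\dots,s$, and there are at least $j^{2q+2}$ of these times. Let $\tau$ be the first $t\in[t_j,s]$ with $|S_t|\le\delta^3$, and put $\tau=\infty$ if there is none.

Suppose that $\tau=\infty$. If $I_s\le Kj$, each of these times adds at least $(\delta^3/(Kj))^{2q}$ to the information. Then $I_s\ge j^2(\delta^3/K)^{2q}$, which exceeds $Kj$ once $j$ is at least some constant $j_0$. So for $j\ge j_0$ we must have $I_s>Kj$, and thus
$$V_{s+1}\le\rho^j\qquad\text{on }\{\tau=\infty\}.\tag{14}$$

Suppose now that $\tau<\infty$. If $\tau\le t<s$ and $|S_t|\le\delta$, then $|g_{t+1}|=|m_t|^q\le\delta|S_t|$. By (13), the process $|S_t|^{1/2}$, started at $\tau$ and stopped at $s$ or when $|S_t|>\delta$, is a supermartingale. Therefore
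$$\mathbb P_0(|S_s|>\delta\mid\mathcal F_\tau)\le\delta^{3/2}/\delta^{1/2}=\delta.$$
Since $I_s\ge I_\tau$ and $|S_\tau|\le\delta$, we have
$$V_{s+1}\le e^{\lambda\delta}V_\tau Y,\qquad Y=e^{-\lambda|S_{s+1}|-\lambda^2g_{s+1}^2/2}\le1.$$
On $\{|S_s|\le\delta\}$ we have $|m_s|\le\delta$ and $|S_{s+1}|\ge|g_{s+1}z_{s+1}|-\delta$. On this event, (6) gives
$$\mathbb E_0[Y\mid\mathcal F_s]\le e^{\lambda\delta}\sup_{|m|\le\delta}\mathbb E\,\psi\big(\lambda|m+\sqrt w\,\xi|^q\big).$$
Together with (12), these bounds yield $\mathbb E_0[V_{s+1}\mid\mathcal F_\tau]\le\rho V_\tau$ on $\{\tau<\infty\}$.

Optional stopping gives $\mathbb E_0[V_\tau;\tau<\infty]\le v_j$. Adding (14), we get $v_{j+1}\le\rho v_j+\rho^j$ for $j_0\le j<n$. As $v_j\le1$, this implies $v_j\le Cj\rho^j$.

*Step 3: growth of the information.* For $2\le t<T$, let $j(t)=\min(n,\lfloor(t/2)^{1/p}\rfloor)$. Outside $B_{j(t)}$, every time in $(t/2,t]$ without a pulse adds at least $\eta^{2q}$ to the information. So, for a sufficiently small constant $\kappa$,
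$$I_t\ge1+\eta^{2q}(t/2-t^{1/p})^+\ge\kappa t.$$
Choose $\varepsilon\in(0,1)$ with $\rho^{1-\varepsilon}<e^{-w/\Gamma'}$. By (2), (11) and Step 2,
$$\mathbb E[(m_t-\mu)^2;I_t<\kappa t]\le Ce^{-j(t)w/\Gamma'}.$$
The terms with $j(t)<n$, and those with $t\le1$, have a bounded sum. The others sum to at most $CTe^{-nw/\Gamma'}$, and $nw=X$. ∎

### D. Proof of Theorem 1

*Upper bounds.* Fix $\Gamma'>\Gamma$ and take $w$ and $\kappa$ from Lemma 3. The train of length $\lceil\Gamma'\log T/w\rceil$ fits in the horizon for large $T$, and it has $R_T^-=O(1)$. By (3) and the first part of Lemma 1, its regret is $O(\log T)$. The second part then gives
$$\bar R_T=(\Gamma'+\mu^{-2q}+o(1))\log T.$$
Likewise, for $0<b<\Gamma$, the train of length $\lfloor b\log T/w\rfloor$ has regret $O(T^{1-b/\Gamma'})$. Letting $\Gamma'\downarrow\Gamma$ gives both upper bounds.

*Lower bounds.* Suppose that $\Gamma>0$, and fix $\Gamma''\in(0,\Gamma)$. Define $\lambda>|\mu|$ by $\gamma\lambda^{-2/q}=\Gamma''$. Since $\Lambda(w)\le w/\gamma$ for all $w$, inequality (7) gives, for every schedule,
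$$\bar R_T\ge X+cTe^{-X/\Gamma''}.$$
Letting $\Gamma''\uparrow\Gamma$ proves the lower bound under the constraint $X\le b\log T$. It also shows that $\bar R_T=O(\log T)$ forces $X\ge(\Gamma-o(1))\log T$, a conclusion that is trivial when $\Gamma=0$.

By the upper bound, schedules within $1$ of the infimum have regret $O(\log T)$. For these schedules, Lemma 1 gives
$$\bar R_T\ge X+R_T^+\ge(\Gamma+\mu^{-2q}-o(1))\log T.\qquad∎$$

### E. Proof of Theorem 2

*Lower bounds.* For each $\lambda>0$, the lower bound on the density gives $c_0\in(0,1)$ such that
$$e^{-\Lambda(\lambda^{2/q}w)}\ge\psi(\lambda)\,\mathbb P\big(|\xi|\le(1+w)^{-1/2}\big)\ge c_0(1+w)^{-1/2}.$$
Taking $\lambda=1$ and using (5), we see that $\Lambda(w)/w$ is bounded. Hence $\gamma>0$.

Now take $\lambda=2|\mu|$. By (7), the lazy schedule has $\bar R_T\ge cT$. For a schedule with exactly $k\ge1$ pulses, (7) and the arithmetic–geometric mean inequality give
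$$\bar R_T\ge X+cT\,c_0^k\,(1+X/k)^{-k/2},\tag{15}$$
with $c$ independent of $k$. For fixed $k$, the right side is $\Omega(T^{2/(k+2)})$, whether or not $X\ge T^{2/(k+2)}$. Fewer pulses give a larger exponent, so the lower bound in (a) follows.

If $\bar R_T\le C\log T$, then $X\le C\log T$. With $r=k/\log T$, inequality (15) gives
$$r\Big[\log\frac1{c_0}+\frac12\log\Big(1+\frac Cr\Big)\Big]\ge1-o(1).$$
The left side tends to $0$ as $r\to0$. This proves (b).

*Upper bounds.* The case $k=0$ follows from $\bar R_T\le X+4T$. Consider any schedule with $x_1,\dots,x_k>0$, and put $D=\max_{k\le t\le T}|m_t-\mu|$.

Let $v\ge|\mu|/2$. For either sign, let $\tau$ be the first $t\ge k$ with $\pm(m_t-\mu)\ge v$. By (8), on $\{\tau\le T\}$,
$$\frac{d\mathbb P_\mu}{d\mathbb P_{\mu\pm v}}\Big|_{\mathcal F_\tau}=e^{\mp vI_\tau(m_\tau-\mu)+v^2I_\tau/2}\le e^{-v^2I_k/2}\le e^{-v^2/2}\prod_{t=1}^ke^{-\mu^2u_t^{2q}/8}.$$
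Under $\mathbb P_{\mu\pm v}$, the conditional density of $u_t$ given $\mathcal F_{t-1}$ is at most $Cx_t^{-1/2}$. So the $t$-th factor has conditional mean at most $C_0x_t^{-1/2}$, for a constant $C_0$ independent of $v$. With $\Pi=\prod_{t\le k}(C_0x_t^{-1/2})$, we get $\mathbb P(D\ge v)\le2e^{-v^2/2}\Pi$. Integrating gives
$$\mathbb E[D^2;D\ge|\mu|/2]\le C\Pi.$$

Let $J$ be the number of times with $|\alpha_t|>|\mu|/4$. It is independent of $W$, and $\mathbb EJ\le16X/\mu^2$. On $\{D<|\mu|/2\}$,
$$I_t\ge r_t:=1+(\mu/4)^{2q}(t-k-J)^+.$$
By (1), this event contributes at most $\mathbb E\sum_{t<T}4/r_t\le C(k+X+\log T)$ to the regret. The indices $t<k$ contribute at most $4k$. Hence, with $C$ independent of $k$ and of the schedule,
$$\bar R_T\le C(k+X+\log T)+CT\,\Pi.$$

For (a), take $x_1=\dots=x_k=T^{2/(k+2)}$ and no other pulses.

For (c), take $k=\lceil\log T\rceil\ge2$ and $x_t=(eC_0)^2(k/t)^{1+1/\log k}$ for all $t$. Then $\Pi\le e^{-k}\le1/T$ and $X\le e^3C_0^2\,k(1+\log k)$. ∎

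### F. Proof of Theorem 3

By (6), $\Lambda(w)\ge w^q/2$. Hence $\gamma=0$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and take $x_1=2(1-\varepsilon)^{-4}\log T$. Let
$$B=\big\{|m_0|>(1-\varepsilon)\sqrt{x_1}\big\}\cup\big\{M\big((\varepsilon^2x_1)^q\big)>|\mu|/2\big\}.$$
For large $T$, the first event has probability at most $e^{-(1-\varepsilon)^3x_1/2}=T^{-1/(1-\varepsilon)}$. By (1), the second has probability at most $2e^{-c(\log T)^q}$, which is smaller for large $T$.

Outside $B$ we have $I_1\ge(\varepsilon^2x_1)^q$, and hence $|m_t|\ge|\mu|/2$ for all $t\ge1$. Thus $I_t\ge1+(t-1)(\mu/2)^{2q}\ge\kappa t$ for a small constant $\kappa$. By (2), $R_T^-(\kappa)=O(1)$. Applying the two parts of Lemma 1 in turn gives
$$\bar R_T=\big(2(1-\varepsilon)^{-4}+\mu^{-2q}+o(1)\big)\log T.$$
Now let $\varepsilon\downarrow0$.

*Lower bound.* Immediate schedules within $1$ of the infimum have regret $O(\log T)$. By Lemma 2(b), they satisfy $\bar R_T\ge cTe^{-(1+\varepsilon)x_1/2}$ for each $\varepsilon>0$. Hence $x_1\ge(2-o(1))\log T$. Lemma 1 and (3) complete the proof. ∎

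### G. Proof of Corollary 1

Put $a=\mu^{2q}$. Then $R_{ub}(0)=\sum_{t<T}(1+at)^{-1}=a^{-1}\log T+O(1)$.

Since $\mathbb E\xi=0$, the binomial expansion gives $i(w)\le a+C(w+w^q)$. So $\sum_{s\le t}i(x_s)\le at+d$, where $d=C(X+X^q)$. Comparing a decreasing sum with its integral,
$$R_{ub}(x)-R_{ub}(0)\ge X-\sum_{t\ge1}\Big(\frac1{1+at}-\frac1{1+d+at}\Big)\ge X-\frac{\log\big(1+C(X+X^q)\big)}a.$$
The right side does not depend on $T$, is bounded below, and is positive for large $X$. Therefore $\min R_{ub}=a^{-1}\log T+O(1)$, and all minimizers have energy bounded uniformly in $T$.

By (5) and continuity, $\Lambda(w)\le Cw$ on bounded intervals. Hence (7) gives $\bar R_T\ge cT$ for these minimizers. The matching upper bound is $\bar R_T\le X+4T$. ∎
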